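\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\bD}{\overline{\Delta}}
\newcommand{\cS}{\mathcal{S}}
\begin{document}

\title{\bf A Cube-Root Law for Robust Estimation of Average Treatment Effects from Non-Stationary Panel Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The average treatment effect (ATE) of an intervention is often estimated from control units whose outcomes have stochastic trends and may contain outliers. We determine how much contamination such an analysis can withstand. Consider a factor model with unit-root factors, six finite moments and an unrestricted path of treatment effects. Let the records of $k$ out of $T$ periods be arbitrary, apart from the post-treatment outcomes of the treated unit. Then root-$T$ estimation of the ATE is possible if and only if $k=O((T/\log T)^{1/3})$, and consistent estimation is possible if and only if $k=o((T^2/\log T)^{1/3})$. Between these thresholds the minimax error is asymptotically
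$$\frac{2\tau}{\sqrt3}\,\frac{k^{3/2}\sqrt{\log(T/k)}}{T_2},$$
where $T_2$ is the number of post-treatment periods and $\tau^2$ is the innovation variance of the counterfactual trend. A single estimator attains this constant without knowing $k$, and is asymptotically equivalent to least squares on clean data. We also obtain the exact detection boundary for tests on the ATE, and optimal rates for every innovation law with finite variance, for fractional trends and for bounded effects.
\end{abstract}

\section{Introduction}

When a policy or an event affects one country or region, its effect is commonly measured by predicting the missing untreated outcomes from unaffected units. The synthetic control method \cite{ADH} uses a convex combination of these units. Hsiao, Ching and Wan \cite{HCW} use a least squares regression justified by a factor model; we call this the HCW method. Its theory was developed for stationary panels in \cite{LB} and for non-stationary panels in \cite{BLO,MM}. The latter case includes many typical outcomes, such as output and prices.

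Roychowdhury, Ganguly and Ghosh \cite{RGG} raised the problem of making these methods resistant to outliers. They observed that an investigator can monitor the treated unit after the intervention, but has little control over its earlier records or over those of the other units. They replaced least squares by minimum density power divergence estimation and applied the result to log GDP series, stating that it can handle non-stationary data. Their theory, however, assumes bounded regressors. The bounded influence that they establish concerns the pre-treatment response, and a single post-treatment outlier in a control unit can move their mean estimator arbitrarily far. They also left open the analysis of data-driven tuning. This leaves two basic questions. How many outliers can \emph{any} ATE estimator tolerate in a trending panel? Can the best accuracy be reached without knowing their number?

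For estimating a normal mean, $k$ outliers among $T$ observations cost an error of order $k/T$ \cite{Huber,CGR}. The usual rate therefore survives $O(\sqrt T)$ outliers, and consistency survives $o(T)$. In time series, patches of outliers are known to act differently from isolated ones \cite{MY}, and outliers are known to distort unit-root inference \cite{FH}. Guarantees exist for Kalman filtering with randomly placed corruptions \cite{CKMY}, and optimal rates are known for regression with independent observations and clean covariates \cite{DGKPX}. Robust panel methods address noise and missing values \cite{ASS}, interference affecting some control units \cite{Interf}, and errors in the fitted factor structure \cite{Alex}. To our knowledge, none of this work answers the two questions above.

We answer both. With stochastic trends and unrestricted effects, the exponents $1/2$ and $1$ become $1/3$ and $2/3$. Over $k$ consecutive periods a random walk strays about $\sqrt k$ from its chord, so its sum over these periods is uncertain by about $k^{3/2}$. A false stretch of data of this size looks like any other stretch. We turn this observation into a finite-sample lower bound by reversing the innovations in one window.

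The matching estimator is the value of a game in which two players delete periods, one to lower the HCW estimate and the other to raise it. It extends the trimmed mean, whose optimality for independent data is studied in \cite{LM}. The principle that stability under deletions gives robustness to corruption is the resilience criterion of \cite{SCV}; sensitivity to deletions is used as a diagnostic in \cite{BGM}. Adaptation to an unknown contamination level at the price of a constant factor is also known \cite{JOR}. Here a convex penalty on the deletions gives the exact minimax constant for all $k$ at once.

Section \ref{S2} describes the model and the estimator, and Section \ref{S3} proves the main results. Section \ref{S4} treats tests and confidence intervals. Section \ref{S5} considers other trends and bounded effects, and Section \ref{S6} concludes. The longer proofs are in the appendices.

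\section{Robust Estimation of ATE under Stochastic Trends}\label{S2}

\subsection{Model Set-up}

The untreated outcomes of $N$ units follow the factor model
\begin{equation}
y_t^0=a+Bf_t+u_t,\qquad t=1,\ldots,T,
\end{equation}
with $f_t\in\mathbb R^K$. Let $b_1'$ be the first row of $B$, let $\widetilde B$ consist of the other rows, and let $x_t=(y_{2t}^0,\ldots,y_{Nt}^0)'$ collect the controls. Unit 1 is treated after period $T_1$, so that $y_{1t}=y_{1t}^0+\Delta_{1t}$ for $t>T_1$. With $T_2=T-T_1$, the ATE is
$$\bD=\frac1{T_2}\sum_{t>T_1}\Delta_{1t}.$$
We let $T\to\infty$ with $T_1/T\to\pi_0\in(0,1)$. The dimensions, the parameters and the laws below are fixed.

\begin{enumerate}
\item[(A1)] $f_t=\varepsilon_1+\cdots+\varepsilon_t$, where the $\varepsilon_t$ are independent and identically distributed (IID), with any mean $\mu$ and a finite nonsingular covariance matrix $\Sigma$.
\item[(A2)] $\{u_t\}$ is strictly stationary, ergodic and independent of $\{f_t\}$. It has mean zero, a nonsingular covariance matrix, absolutely summable autocovariances and $E\|u_t\|^6<\infty$.
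\item[(A3)] $\widetilde B$ has rank $K$, and $b_1\ne0$.
\item[(A4)] $E\|\varepsilon_t\|^6<\infty$.
\end{enumerate}
Stationary common factors may be included in $u_t$. We write $m_t=b_1'f_t$ for the counterfactual trend, $\xi_t=b_1'\varepsilon_t$ for its innovations, and $\tau^2=b_1'\Sigma b_1$.

A \emph{$k$-scenario} specifies the effects $\Delta_{1t}$, a set $S_0$ of at most $k$ periods, and values that replace the records of these periods. All three may depend on the whole untreated panel. The post-treatment outcomes of unit 1 are not replaced, since an outlier there could not be distinguished from an effect. Section \ref{S52} removes this restriction when the effects are bounded.

An estimator $\widetilde\Delta$ \emph{attains the rate} $\rho_T$ if
$$\lim_{C\to\infty}\limsup_{T\to\infty}\ \sup P(|\widetilde\Delta-\bD|>C\rho_T)=0.$$
Here and below, $\sup$ is over $k$-scenarios, and $k$ may depend on $T$. In our upper bounds, every $O_p$ or $o_p$ factor is dominated by a variable that does not depend on the scenario, so the bounds are uniform.

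\subsection{A New ATE Estimator using a Deletion Game}

For a set $S$ of periods, define $\hD(S)$ in three steps.
\begin{enumerate}
\item Regress the treated outcome on the controls and an intercept, by least squares, over the pre-treatment periods outside $S$.
\item Fill in the controls in the post-treatment periods of $S$ by linear interpolation between the nearest retained periods. After the last retained period, use the line through the first and last retained observations.
\item Average the difference between $y_{1t}$ and its prediction over all $t>T_1$.
\end{enumerate}
Let $\hD^\circ(S)$ be the same statistic computed from uncontaminated data. Then $\hD^\circ=\hD^\circ(\emptyset)$ is the HCW estimator that one would have obtained without outliers, and
\begin{equation}\label{ignore}
\hD(S)=\hD^\circ(S)\quad\mbox{whenever } S\supseteq S_0.
\end{equation}

Given a family $\cS$ of sets and a penalty $p\geq0$, which may depend on the data, put
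\begin{equation}\label{game}
V=\min_{S\in\cS}\ \max_{S'\in\cS}\left\{\hD(S\cup S')+p(S)-p(S')\right\}.
\end{equation}

\begin{lemma}\label{Lgame}
Suppose that $S_0\in\cS$ and that, for some numbers $\theta$ and $e$,
$$|\hD(S\cup S_0)-\theta|\le p(S)+p(S_0)+e\quad\mbox{for all }S\in\cS.$$
Then $|V-\theta|\le2p(S_0)+e$.
\end{lemma}
\begin{proof}
Choosing $S=S_0$ in \eqref{game} gives $V\le\theta+2p(S_0)+e$. Answering every $S$ by $S'=S_0$ gives $V\ge\theta-2p(S_0)-e$.
\end{proof}

Write $\hD_k$ for the value of the game with $\cS=\{S:|S|\le k\}$ and $p=0$. If $\hD(S)$ were the mean of the retained observations, this would be the ordinary trimmed mean.

Our main estimator does not use $k$. Put
$$\kappa=\lfloor T^{3/4}\rfloor,\qquad \psi(\ell)=\sqrt{\frac{\ell^3\log(T/\ell)}6},\qquad\psi(0)=0.$$
With $h=\lfloor T^{1/8}\rfloor$, compute from the recorded pre-treatment series
$$d_i=\frac{y_{1,1+2ih}-2y_{1,1+(2i-1)h}+y_{1,1+(2i-2)h}}{\sqrt{2h}},\qquad 1\le i\le\frac{T_1-1}{2h},$$
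and let $\widehat\tau=\operatorname{median}_i|d_i|/\Phi^{-1}(3/4)$, where $\Phi$ is the standard normal distribution function. We define $\hD^*$ as the value of \eqref{game} with
\begin{equation}
\cS=\{S:|S|\le\kappa\},\qquad p(S)=\left\{1+(\log T)^{-1/4}\right\}\frac{\widehat\tau\,\psi(2|S|)}{2T_2}.
\end{equation}

\begin{remark}\label{Rconvex}
With $L=\log(T/\ell)$, the derivative $\psi''(\ell)$ is a positive multiple of $3L^2-4L-1$. Hence, for large $T$, $\psi$ is increasing, convex and superadditive on $[0,2\kappa+1]$. Also $\psi(\ell)\asymp\ell^{3/2}\sqrt{\log T}$ for $1\le\ell\le2\kappa+1$.
\end{remark}

\section{Asymptotic Properties and Exact Minimaxity}\label{S3}

The optimal error will be
\begin{equation}
r_T(k)=\frac{\tau\psi(2k)}{T_2}=\frac{2\tau}{\sqrt3}\,\frac{k^{3/2}\sqrt{\log(T/2k)}}{T_2}.
\end{equation}

\subsection{The Effect of Deleting Periods}

For any sequence $w_t$, let $w_t^S$ be its version filled in by Step 2. Define
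$$D(S)=\sum_{t>T_1}(m_t-m_t^S),\qquad U=1+\max_{t\le T}\|u_t\|.$$
By (A2), $U=o_p(T^{1/6})$. The following lemmas are proved in Appendices \ref{AppA} and \ref{AppB}. The first shows that deletions matter mainly through the interpolation of the trend.

\begin{lemma}\label{Lreg}
Under (A1)--(A3), $\hD^\circ-\bD=O_p(T^{-1/2})$. Moreover, uniformly over $|S|\le2\kappa$,
$$\hD^\circ(S)-\hD^\circ=\frac{D(S)}{T_2}+O_p(1)\frac{|S|U}T+o_p(T^{-1/2}).$$
\end{lemma}

\begin{lemma}\label{Larea}
Under (A1)--(A4), uniformly over $|S|\le2\kappa$,
$$|D(S)|\le\left\{\tau+O_p\big((\log T)^{-3/8}\big)\right\}\psi(|S|)+o_p(T^{1/6})|S|.$$
Also, $\widehat\tau-\tau=O_p(T^{-1/32})$ uniformly over $\kappa$-scenarios.
\end{lemma}

We will often use the inequality
\begin{equation}\label{young}
jT^{1/6}\le j^{3/2}+T^{1/2},
\end{equation}
which follows by considering $j\ge T^{1/3}$ and $j<T^{1/3}$ separately.

\subsection{Error of the Proposed Estimator}

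\begin{theorem}\label{Tupper}
Under (A1)--(A4), simultaneously for all $0\le k\le\kappa$ and all $k$-scenarios,
$$|\hD^*-\hD^\circ|\le\{1+o_p(1)\}\,r_T(k)+o_p(T^{-1/2}).$$
\end{theorem}
\begin{proof}
Lemmas \ref{Lreg} and \ref{Larea}, inequality \eqref{young} and Remark \ref{Rconvex} give, uniformly over $|S|\le2\kappa$,
$$|\hD^\circ(S)-\hD^\circ|\le\left\{\tau+O_p\big((\log T)^{-3/8}\big)\right\}\frac{\psi(|S|)}{T_2}+e,\qquad e=o_p(T^{-1/2}).$$
With probability tending to one, the factor in braces is at most $\{1+(\log T)^{-1/4}\}\widehat\tau$ in every $\kappa$-scenario. By convexity,
$$\psi(|S\cup S_0|)\le\psi(|S|+|S_0|)\le\tfrac12\psi(2|S|)+\tfrac12\psi(2|S_0|).$$
In view of \eqref{ignore}, Lemma \ref{Lgame} applies with $\theta=\hD^\circ$. Finally, $2p(S_0)\le\{1+o_p(1)\}r_T(k)$.
\end{proof}

\subsection{A Matching Lower Bound}

Let $1\le k\le(T_2-1)/2$. Divide the post-treatment innovations into $n=\lfloor T_2/(2k+1)\rfloor$ windows, the $i$-th starting after $s_i=T_1+(i-1)(2k+1)$. The deviations of $m_t$ from its chord over $[s_i,s_i+2k+1]$ add up to
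\begin{equation}\label{area}
A_i=\sum_{j=1}^{2k+1}(k+1-j)\,\xi_{s_i+j}.
\end{equation}
Put $A_k^*=\max_{i\le n}|A_i|$.

\begin{theorem}\label{Tlower}
Assume (A1)--(A3).
\begin{enumerate}
\item[(a)] Two $k$-scenarios can be coupled so that their recorded data are identical, the first has $\Delta_{1t}\equiv0$, and the second has $|\bD|=2A_k^*/T_2$. Consequently, for every estimator $\widetilde\Delta$ and every $x>0$,
$$\sup P\left(|\widetilde\Delta-\bD|\ge x/T_2\right)\ge\tfrac12P(A_k^*\ge x).$$
This holds even if $a$, $B$, $k$ and the laws of $\{f_t\}$ and $\{u_t\}$ are known.
\item[(b)] If also (A4) holds, $k\le\kappa$ and $\liminf k^3\log T/T>0$, then $A_k^*/T_2=\{1+o_p(1)\}r_T(k)$. The values of $\hD^\circ$ in the two scenarios differ by $\{2+o_p(1)\}r_T(k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $i^*$ be the smallest index maximizing $|A_i|$. Reverse the order of the $2k+1$ vectors $\varepsilon_t$ in window $i^*$, and call the resulting factor path $f^\dagger$. By \eqref{area}, reversing window $i$ changes the sign of $A_i$ and leaves the other $A_j$ unchanged. It therefore preserves the event $\{i^*=i\}$. It also preserves the joint law of the innovations. Summing over $i$ shows that $f^\dagger$ has the same law as $f$. The map $f\mapsto f^\dagger$ is its own inverse, and the two paths agree outside the $2k$ periods $s_{i^*}+1,\ldots,s_{i^*}+2k$.

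Use the same errors $u_t$ throughout. Record the controls generated by $f^\dagger$ in the last $k$ of these periods, and those generated by $f$ at all other times. Record $a_1+b_1'f_t+u_{1t}$ for unit 1 at all times. These data have two explanations.
\begin{itemize}
\item The factor path is $f$, the effects vanish, and the last $k$ of the $2k$ periods are contaminated.
\item The factor path is $f^\dagger$, the effects are $b_1'(f_t-f_t^\dagger)$, and the first $k$ of the $2k$ periods are contaminated.
\end{itemize}
The ATEs are $0$ and $2A_{i^*}/T_2$. Any estimate is at distance at least $A_k^*/T_2$ from one of them, which proves (a).

(b) By the strong approximation \eqref{kmt} in Appendix \ref{AppB}, the $A_i$ differ, uniformly by $o_p(kT^{1/6})$, from IID centered normal variables with variance $\tau^2k(k+1)(2k+1)/3\sim\tau^2(2k)^3/12$. Since $\log n\sim\log(T/2k)$, the largest of these in absolute value is $\{1+o_p(1)\}\tau\psi(2k)$. By \eqref{young}, $kT^{1/6}=O(\psi(2k))$, which gives the first claim. Equation \eqref{cleanerr} in Appendix \ref{AppA} shows that the two values of $\hD^\circ-\bD$ differ by $O_p(T^{-1/2}k/T)$, because only $\overline z$ changes there, and it changes by $O_p(k/T)$. This gives the second claim.
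\end{proof}

\begin{corollary}[The cube-root law]\label{Cmain}
Assume (A1)--(A4). In (a)--(c), the stated property is required uniformly over $k$-scenarios, and $\hD^*$ has it whenever some estimator does.
\begin{enumerate}
\item[(a)] An estimator equal to $\hD^\circ+o_p(T^{-1/2})$ exists if and only if $k^3\log T=o(T)$.
\item[(b)] The rate $T^{-1/2}$ is attainable if and only if $k^3\log T=O(T)$.
\item[(c)] A consistent estimator exists if and only if $k^3\log T=o(T^2)$.
\item[(d)] If $k\le\kappa$ and $k^3\log T/T\to\infty$, then for every $\delta\in(0,1)$ and every estimator $\widetilde\Delta$,
\begin{align*}
\lim_{T\to\infty}\ \sup P\{|\hD^*-\bD|>(1+\delta)r_T(k)\}&=0,\\
\liminf_{T\to\infty}\ \sup P\{|\widetilde\Delta-\bD|\ge(1-\delta)r_T(k)\}&\ge\tfrac12.
\end{align*}
\end{enumerate}
\end{corollary}
\begin{proof}
For $k\le\kappa$ we have $r_T(k)\asymp k^{3/2}\sqrt{\log T}/T$. The positive statements follow from Theorem \ref{Tupper} and Lemma \ref{Lreg}. The negative ones follow from Theorem \ref{Tlower}, after replacing $k$ by $\min(k,\kappa)$ and passing to a subsequence if necessary.
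\end{proof}

\begin{remark}
If $k/T$ tends to a small positive constant, Theorem \ref{Tlower}(a) and the central limit theorem force an error of order at least $\sqrt T$. The lower bound does not involve $N$, so more controls do not help when their records can fail together. If each series may have its own $k$ contaminated dates, at most $Nk$ periods are affected, and the thresholds in (a)--(c) are unchanged.
\end{remark}

\subsection{Reaching the Threshold in Polynomial Time}

Direct evaluation of \eqref{game} takes exponential time. For known $k$, a simple screening rule already covers the range of Corollary \ref{Cmain}(a).

Let $\Omega=T^{1/6}+\lambda_T\sqrt{k\log T}$, where $\lambda_T\to\infty$ and $\lambda_T\le\log T$. Call three periods $r<s<t$ with $t-r\le8k$ \emph{discordant} if the record at $s$ is farther than $\Omega$ from its linear interpolation between $r$ and $t$. The treated unit enters this comparison only when $t\le T_1$. Pass once through these triples, deleting each discordant triple whose three periods are all still present. Then also delete the first and last $4k$ pre-treatment periods and the last $4k$ periods of the sample. Call the deleted set $\widehat S$. It is found in $O(Tk^2)$ operations.

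\begin{theorem}\label{Tfast}
Under (A1)--(A4), if $1\le k\le T^{1/3}$, then uniformly over $k$-scenarios
$$\hD(\widehat S)-\hD^\circ=O_p(k\Omega/T)+o_p(T^{-1/2}).$$
If $k^3\log T=o(T)$ and $\lambda_T^2k^3\log T=o(T)$, the right side is $o_p(T^{-1/2})$.
\end{theorem}
The proof is in Appendix \ref{AppC}.

\section{Application to Robust Tests and Confidence Intervals}\label{S4}

Suppose that an investigator wants inference which remains valid for up to $k$ outliers. For a fixed $\delta>0$, consider the interval
$$I=\left[\hD^*-(1+\delta)\frac{\widehat\tau\psi(2k)}{T_2},\ \hD^*+(1+\delta)\frac{\widehat\tau\psi(2k)}{T_2}\right],$$
and reject $H_0:\bD=\Delta_0$ when $\Delta_0\notin I$. The next theorem identifies $2r_T(k)$ as the exact detection boundary.

\begin{theorem}
Assume (A1)--(A4), $k\le\kappa$ and $k^3\log T/T\to\infty$.
\begin{enumerate}
\item[(a)] With probability tending to one uniformly, $I$ contains $\bD$ and contains no point at distance $(2+2\delta)r_T(k)$ or more from it.
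\item[(b)] There are two $k$-scenarios, one with $\bD=\Delta_0$ and one with $|\bD-\Delta_0|=\{2+o_p(1)\}r_T(k)$, in which every test has the same rejection probability.
\item[(c)] Any interval with coverage at least $1-\gamma$ in all $k$-scenarios has length at least $(2-\delta)r_T(k)$ in one of them, and length at least $(2^{-1/2}-\delta)r_T(k)$ on uncontaminated data with zero effects. Each statement holds with probability at least $1-2\gamma-o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Corollary \ref{Cmain}(d) and Lemma \ref{Larea}. For (b), add $\Delta_0$ to all effects in Theorem \ref{Tlower}. For (c), the interval covers both coupled ATEs with probability at least $1-2\gamma$. To obtain the last claim, reverse a window constructed with $\lfloor k/2\rfloor$ in place of $k$, and record the data generated by $f$ at all times. The first scenario is then uncontaminated and the second has at most $k$ outliers. Their ATEs differ by $\{2+o_p(1)\}r_T(\lfloor k/2\rfloor)=\{2^{-1/2}+o_p(1)\}r_T(k)$.
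\end{proof}

Thus point estimates can adapt fully to the number of outliers, whereas confidence intervals must pay for the largest number that they allow.

\section{Robustness under Other Trends and Bounded Effects}\label{S5}

The results of this section are proved in Appendix \ref{AppD}.

\subsection{General Innovation Distributions}

Without (A4), moving the date of one large common shock can do more harm than the patches considered so far. The unpenalized estimator $\hD_k$ remains rate optimal for each innovation law, although it does not use that law.

\begin{theorem}\label{Tuniv}
Assume (A1)--(A3). Let $1\le k\le\kappa$ and $\rho_T\ge T^{-1/2}$. The following are equivalent: (i) some estimator attains the rate $\rho_T$; (ii) $A_k^*=O_p(T\rho_T)$; (iii) $\hD_k$ attains the rate $\rho_T$.
\end{theorem}

\begin{corollary}\label{Ctail}
Assume (A1)--(A3) and $P(|\xi_t|>x)\asymp x^{-\alpha}$ as $x\to\infty$, with $2<\alpha<6$. Then the rate $T^{-1/2}$ is attainable if and only if $k=O(T^{1/2-1/\alpha})$.
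\end{corollary}
In particular, the exponent six in (A4) cannot be lowered.

\subsection{Fractional Trends and Bounded Effects}\label{S52}

The lower bound above uses effects and outliers that depend on the factor path. For Gaussian trends, non-random effects and non-random additive outliers give the same rate. We prove this while also allowing stronger persistence and a bound on the variation of the effects.

\begin{theorem}\label{Tfrac}
Assume (A2), (A3) and $f_t=\mu t+\Sigma^{1/2}W_H(t)$, where $\Sigma$ is nonsingular and $W_H$ consists of $K$ independent fractional Brownian motions with Hurst index $H\in[1/2,1)$. Let $1\le M_T\le\infty$ satisfy $U=O_p(M_T)$, and allow only scenarios with $\max_{t>T_1}|\Delta_{1t}-\bD|\le M_T$. For $1\le k\le\kappa$, put
$$\rho_T=\frac kT\min\left\{M_T,\ k^H\sqrt{\log T}\right\}.$$
\begin{enumerate}
\item[(a)] The rate $T^{-1/2}+\rho_T$ is attainable. The rate $T^{-1/2}+kM_T/T$ is attainable even if the post-treatment outcomes of unit 1 in $S_0$ are also replaced.
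\item[(b)] There is $c>0$ such that every estimator errs by at least $c\rho_T$, with probability at least $1/2-o(1)$, in some $k$-scenario whose effects and additive outliers are non-random.
\end{enumerate}
\end{theorem}

Root-$T$ estimation is therefore possible exactly when
$$k=O\left(\max\left\{\sqrt T/M_T,\ (T/\log T)^{1/(2H+2)}\right\}\right).$$
With bounded effects and errors, the classical tolerance $\sqrt T$ is recovered, wherever the outliers occur. For a random walk ($H=1/2$), the cube-root law applies once the effects may vary by $T^{1/6}(\log T)^{1/3}$. This is a vanishing fraction of the range of the outcome itself.

\section{Concluding Remarks}\label{S6}

In a unit-root panel with unrestricted effects, $k$ outliers at unknown dates cost asymptotically as much as deleting and interpolating the $2k$ most influential periods. This determines the thresholds for root-$T$ and consistent estimation, the minimax constant, and the detection boundary. It also removes, to first order, the need to tune a point estimator between efficiency and robustness.

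The results concern a fixed number of units and long panels, and we have not examined finite-sample performance. We do not know whether the exact constant can be attained in polynomial time. For heavy-tailed and fractional trends we have obtained rates but not constants.

\appendix
\section{Proof of Lemma \ref{Lreg}}\label{AppA}

\emph{Coordinates.} Least squares predictions with an intercept, and the filling rule, commute with invertible affine transformations of the controls. By (A3) we may replace $x_t$ by $(f_t+e_t,v_t)$, where $e_t\in\mathbb R^K$ and $v_t\in\mathbb R^{N-1-K}$ are linear in $u_t$ and $\operatorname{Var}(v_t)$ is nonsingular. Write $u_{1t}-b_1'e_t=\gamma'v_t+\eta_t$ with $E(\eta_tv_t)=0$.

There is an invertible matrix $G=G_T$ with $\|G\|=O(T^{-1/2})$ and the following property. The process $Gf_{\lfloor Ts\rfloor}$ converges weakly, in the uniform norm, to a continuous process whose coordinates, together with the constant function, are almost surely linearly independent on $[0,\pi_0]$. If $\mu=0$, take $G=T^{-1/2}I$ and use Donsker's theorem. Otherwise, in a basis starting with $\mu$, scale the first coordinate by $T^{-1}$ and the others by $T^{-1/2}$. The limit then consists of $s$ and a nondegenerate Brownian motion. This property is all that we use from (A1).

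Put $z_t=(1,G(f_t+e_t))$ and $X_t=(z_t,v_t)$, viewed as column vectors. Then $\max_{t\le T}\|z_t\|=O_p(1)$ and, for a suitable $\beta$,
$$y_{1t}^0=\beta'X_t+\eta_t,\qquad\beta'X_t=a_1+m_t+b_1'e_t+\gamma'v_t.$$

\emph{The full sample.} Let $Q=T^{-1}\sum_{t\le T_1}X_tX_t'$ and $q=T^{-1}\sum_{t\le T_1}X_t\eta_t$, partitioned according to $(z,v)$. Conditionally on the factors, summability of the autocovariances gives
$$T^{-1}\sum_{t\le T_1}(1,Gf_t)u_t'=O_p(T^{-1/2}).$$
Also $T^{-1}\sum_{t\le T_1}Ge_tu_t'=O_p(\|G\|)$. Together with the ergodic theorem and the weak limit above, these bounds yield
$$Q_{zv}=O_p(T^{-1/2}),\quad q_z=O_p(T^{-1/2}),\quad q_v=o_p(1),\quad Q^{-1}=O_p(1).$$
The coefficient error $c=Q^{-1}q$ thus satisfies $c_v=o_p(1)$ and $c_z=Q_{zz}^{-1}(q_z-Q_{zv}c_v)=O_p(T^{-1/2})$. With bars denoting post-treatment averages,
\begin{equation}\label{cleanerr}
\hD^\circ-\bD=\overline\eta-c_z'\overline z-c_v'\overline v=O_p(T^{-1/2}).
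\end{equation}

\emph{Deletions.} Let $Q^S,q^S,c^S$ be the same quantities with the periods in $S$ omitted from the sums, and put $\nu=|S|U/T$. All of the following bounds are uniform over $|S|\le2\kappa$. By H\"older's inequality,
$$T^{-1}\sum_{t\in S}\|u_t\|^2\le(2\kappa/T)^{2/3}\Big(T^{-1}\sum_{t\le T}\|u_t\|^6\Big)^{1/3}=o_p(1).$$
Hence
\begin{equation}\label{moments}
\begin{gathered}
Q^S=Q+o_p(1),\qquad q^S=o_p(1),\\
Q_{zv}^S=Q_{zv}+O_p(1)\nu,\qquad q_z^S=q_z+O_p(1)\nu.
\end{gathered}
\end{equation}
With probability tending to one all $Q^S$ are invertible. Moreover, $c_v^S=o_p(1)$ and
\begin{equation}\label{coef}
c_z^S=(Q_{zz}^S)^{-1}(q_z^S-Q_{zv}^Sc_v^S)=Q_{zz}^{-1}q_z+O_p(1)\nu+o_p(T^{-1/2}).
\end{equation}
For large $T$, the filled values of any sequence $w_t$ have norm at most $2\max_t\|w_t\|$. Therefore
\begin{equation}\label{fill}
\|\overline{w^S}-\overline w\|\le3|S|\max_t\|w_t\|/T_2.
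\end{equation}
In particular, $\overline{z^S}=\overline z+o_p(1)$ and $\overline{v^S}=O_p(T^{-1/2})+O(\nu)$. It follows that
\begin{align*}
\beta'\overline{X^S}&=\beta'\overline X-D(S)/T_2+O(\nu),\\
(c^S)'\overline{X^S}&=q_z'Q_{zz}^{-1}\overline z+O_p(1)\nu+o_p(T^{-1/2}).
\end{align*}
Since $\hD^\circ(S)=\overline y_1-(\beta+c^S)'\overline{X^S}$, subtracting the case $S=\emptyset$ proves the lemma. \hfill$\square$

\section{Proof of Lemma \ref{Larea}}\label{AppB}

We use two published results. By the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT} for IID variables with six moments, there is a standard Brownian motion $W$, on an enlarged probability space, such that
\begin{equation}\label{kmt}
\max_{t\le T}|m_t-tE\xi_1-\tau W(t)|=o_p(T^{1/6}).
\end{equation}
Next, the signed area between $W$ and its chord over $[s,t]$ is $\mathcal A(s,t)=\int_s^t\{(s+t)/2-r\}\,dW(r)$, with variance $(t-s)^3/12$. Theorem 2.1 of D\"umbgen and Spokoiny \cite{DS} applies to kernels of bounded variation. For the kernel $x\mathbf 1\{|x|\le1\}$ it gives, after rescaling time,
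\begin{equation}\label{ds}
\sup_{0\le s<t\le T}\left\{\frac{|\mathcal A(s,t)|}{\sqrt{(t-s)^3/12}}-\sqrt{2\log\frac T{t-s}}\right\}=O_p(1).
\end{equation}

The filling rule reproduces affine sequences. By \eqref{fill} and \eqref{kmt}, replacing $m_t$ by $\tau W(t)$ changes $D(S)$ by $o_p(T^{1/6})|S|$. Split $S$ into maximal runs of consecutive periods. Runs inside the pre-treatment period contribute nothing. We bound the contributions of the other runs for the process $W$.

First consider a run $\{s+1,\ldots,s+\ell\}$ with $s\ge T_1$ and $s+\ell<T$. Its contribution is the trapezoidal approximation to $\mathcal A(s,s+\ell+1)$. The largest oscillation of $W$ over a unit interval in $[0,T]$ is $O_p(\sqrt{\log T})$, and $\psi(\ell+1)-\psi(\ell)=O(\ell\sqrt{\log T})$. By \eqref{ds}, the contribution is therefore at most
$$\{1+O_p((\log T)^{-1/2})\}\psi(\ell)+O_p(\sqrt{\log T})\,\ell$$
in absolute value, uniformly over such runs. By superadditivity, the terms $\psi(\ell)$ add up to at most $\psi(|S|)$.

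At most two runs remain: one containing $T_1$ and one containing $T$. For $t_0\in\{T_1,T\}$, the law of the iterated logarithm gives
$$|W(t)-W(t_0)|\le O_p(1)|t-t_0|^{1/2}(\log T)^{1/8}$$
uniformly over integers $t\le T$. The slope used in the terminal run is uniformly $O_p(T^{-1/2})$, and $\ell^2T^{-1/2}\le\ell^{3/2}$. Each of the two runs thus contributes at most
$$O_p(1)|S|^{3/2}(\log T)^{1/8}=O_p((\log T)^{-3/8})\,\psi(|S|).$$
This proves the first statement.

For the second, the trend components of the $d_i$ are IID. By the Berry--Esseen theorem, their law is within $O(h^{-1/2})$ of $\mathcal N(0,\tau^2)$ in Kolmogorov distance. Their number is of order $T^{7/8}$, so their empirical law is within $O_p(h^{-1/2})$. By Chebyshev's inequality, the component due to $u_t$ exceeds $h^{-1/4}$ in absolute value for a fraction $O_p(h^{-1/2})$ of the indices. Contamination affects at most $2\kappa$ indices, a fraction $O(h^{-1})$. Hence the median of the $|d_i|$ is $\tau\Phi^{-1}(3/4)+O_p(h^{-1/4})$. \hfill$\square$

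\section{Proof of Theorem \ref{Tfast}}\label{AppC}

Apply the strong approximation to each coordinate of $f_t$. A Gaussian union bound then shows that all triples of uncontaminated records have interpolation error $O_p(\sqrt{k\log T})+o_p(T^{1/6})$. With probability tending to one, none of them is discordant and $U\le\Omega$. Work on this event.

Every deleted triple contains an outlier. Thus at most $3k$ periods are contaminated or are deleted during the pass, and $|\widehat S|\le15k$. Any finally retained period $s$ has, within distance $4k$ on each side, a clean period that survived the pass. If $s\le T_1$, both are pre-treatment periods. The recorded and true values at $s$ are both within $\Omega$ of the same interpolated value. Hence the retained data differ from the clean data in at most $k$ periods, by at most $2\Omega$ in each.

Regard these differences as changes of $u_t$ in Appendix \ref{AppA}. They change each $z_t$ by $O(\Omega T^{-1/2})=o(1)$. They change $Q_{zv}^S$, $q_z^S$, $\overline{e^S}$ and $\overline{v^S}$, for $S=\widehat S$, by $O_p(k\Omega/T)$. They change the remaining entries of $Q^S$ and $q^S$ by $O_p(k\Omega^2/T)=o_p(1)$. Therefore \eqref{moments} and the subsequent calculation hold with $\nu=k\Omega/T$. Finally, Lemma \ref{Larea} gives $D(\widehat S)=O_p(k\Omega)$. \hfill$\square$

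\section{Proofs of the Results from Section \ref{S5}}\label{AppD}

\subsection{Proof of Theorem \ref{Tuniv}}

Clearly (iii) implies (i), and (i) implies (ii) by Theorem \ref{Tlower}(a). Assume (ii). Along any subsequence with $k\to\infty$, $A_1/k^{3/2}$ has a nondegenerate normal limit. Hence $k^{3/2}=O(T\rho_T)$, and \eqref{young} gives $kU=O_p(T\rho_T)$. By Lemmas \ref{Lgame} and \ref{Lreg}, it suffices to prove $\max_{|S|\le2k}|D(S)|=O_p(T\rho_T)$.

After centering the walk, Kolmogorov's inequality bounds the contribution of a terminal run by $O_p(k^{3/2}+k^2T^{-1/2})=O_p(k^{3/2})$. Every other relevant run, together with its two endpoints, lies in one of the $O(n)$ intervals $J_i=[i(2k+1),(i+2)(2k+1)]$. Let $\omega_i$ be the uniform distance from $m_t$ to the affine functions on the integers of $J_i$. These runs contribute at most $4k\max_i\omega_i$ in total.

Fix $x>0$ and put $p_x=P(|A_1|>x)$. We claim that
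\begin{equation}\label{compare}
P(\omega_i>240x/k)\le96p_x.
\end{equation}
We may assume $48p_x<1/2$. By \eqref{area}, $A_1=\sum_{j=1}^kj\zeta_j$, where the $\zeta_j$ are IID copies of $\xi_1-\xi_2$. For independent symmetric variables $Y_j$, the contraction principle and L\'evy's inequalities \cite[Chapter 1]{KW} state that each of
$$\Big|\sum_j\lambda_jY_j\Big|\ \ (|\lambda_j|\le1),\qquad\max_l\Big|\sum_{j\le l}Y_j\Big|,\qquad\max_j|Y_j|$$
exceeds $x$ with probability at most $2P(|\sum_jY_j|>x)$. Apply the first bound to $Y_j=j\zeta_j$, with $\lambda_j=k/(2j)$ for $j\ge k/2$ and zero otherwise. Then apply the second. The maximal partial sum of $\lceil k/2\rceil$ of the $\zeta_j$ thus exceeds $2x/k$ with probability at most $4p_x$.

Put $L=4k+2$ and $y=24x/k$. Twelve such blocks cover $L$ terms. So, for an independent copy $\widetilde m$ of $m$,
$$P\Big(\max_{j\le L}|m_j-\widetilde m_j|>y\Big)\le48p_x.$$
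By Fubini's theorem, the same bound holds with $\widetilde m_j$ replaced by some constants $g_j$, with $g_0=0$. The walks $m_j$ and $m_{i+j}-m_i$ have the same law, so with positive probability both stay within $y$ of $g_j$. Hence
$$|g_{i+j}-g_i-g_j|\le3y\qquad(i+j\le L).$$
The sequence $w_j=g_j-jg_L/L$ satisfies the same inequality, and $w_L=0$. Let $w^*=\max_j|w_j|$. Since $|w_j+w_{L-j}|\le3y$, some $i\le L/2$ has $|w_i|\ge w^*-3y$. Then $w^*\ge|w_{2i}|\ge2w^*-9y$, so $w^*\le9y$. The walk therefore stays within $10y$ of a line with probability at least $1-48p_x$. This proves \eqref{compare}.

Finally, $P(A_k^*>x)\ge1-e^{-np_x}$. By (ii), $np_x$ is arbitrarily small for $x=CT\rho_T$ with $C$ and $T$ large. A union bound in \eqref{compare} now gives $k\max_i\omega_i=O_p(T\rho_T)$. \hfill$\square$

\subsection{Proof of Corollary \ref{Ctail}}

Since $1/2-1/\alpha<1/3$ and the classes of scenarios increase with $k$, we may assume $1\le k\le T^{1/3}$. Take $x=\lambda kT^{1/\alpha}$ with $\lambda\ge1$ fixed. L\'evy's inequality gives $p_x\ge\frac12P(\max_j|j\zeta_j|>x)$, so $\liminf np_x>0$.

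In the other direction, the Fuk--Nagaev inequality \cite{FN} gives, for every $r\ge1$,
$$p_x\le\sum_{j\le k}P(|j\zeta_j|>x/r)+2\left\{\frac{\mathrm e\,r\operatorname{Var}(A_1)}{x^2}\right\}^r.$$
Here $\operatorname{Var}(A_1)/x^2=O(T^{1/3-2/\alpha})$, a negative power of $T$. For a large fixed $r$ we obtain $np_x\le C\lambda^{-\alpha}+o(1)$. Thus $A_k^*/(kT^{1/\alpha})$ is tight, and exceeds one with probability bounded away from zero. Theorem \ref{Tuniv} completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{Tfrac}}

(a) The matrix $G$ of Appendix \ref{AppA} exists by self-similarity, with $T^{-H}$ in place of $T^{-1/2}$. So Lemma \ref{Lreg} remains valid. A Gaussian union bound shows that the centered increments of $m_t$ over at most $2k+1$ periods are uniformly $O_p(k^H\sqrt{\log T})$. The centered terminal slope is $O_p(T^{H-1})$. Hence
$$\max_{|S|\le2k}|D(S)|=O_p(k^{1+H}\sqrt{\log T}).$$
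By Lemma \ref{Lgame} and \eqref{young}, $\hD_k$ attains the rate $T^{-1/2}+k^{1+H}\sqrt{\log T}/T$.

For the other rate, redefine $\hD(S)$ by averaging the prediction errors only over the post-treatment periods outside $S$. This statistic uses no record from $S$. For $S\supseteq S_0$ it is the average of $\Delta_{1t}+\eta_t-(c^S)'X_t$ over those periods. By \eqref{coef} and $c_v^S=o_p(1)$, it equals
$$\bD+O_p(1)\{T^{-1/2}+k(M_T+U)/T\}$$
uniformly over $|S|\le2k$. Apply Lemma \ref{Lgame} with $p=0$ and $\theta=\bD$.

(b) We use the second moment method for mixtures \cite{IS}. Fix a smooth function $\varphi$ with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Redefine $n=\lfloor T_2/(k+1)\rfloor$ and $s_i=T_1+(i-1)(k+1)$. For a small $c_0\in(0,1)$, put
$$g_i(t)=\vartheta\,\varphi\Big(\frac{t-s_i}{k+1}\Big),\qquad\vartheta=c_0\min\{M_T,k^H\sqrt{\log T}\},\qquad 1\le i\le n.$$
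Let $w=\Sigma b_1/\tau^2$, so that $b_1'w=1$. Scenario 0 has no effects and no outliers. In scenario $i$, let $\Delta_{1t}=g_i(t)$ and add $\widetilde Bwg_i(t)$ to the controls. At most $k$ periods are altered, the effects vary by at most $M_T$, and $\bD\ge\vartheta k/(2T_2)$. The recorded data are those of scenario 0 with $f_t$ replaced by $f_t+wg_i(t)$.

This replacement shifts $W_H$ by $g_i/\tau$ in a fixed unit direction. By the spectral representation of two-sided fractional Brownian motion, the Cameron--Martin inner products of these shifts are
$$\Gamma_{ij}=\frac{C_H\vartheta^2}{\tau^2(k+1)^{2H}}\int\cos\{(i-j)s\}\,|\widehat\varphi(s)|^2|s|^{2H+1}\,ds,$$
where $\widehat\varphi$ is the Fourier transform of $\varphi$ and $C_H$ depends only on $H$. One integration by parts bounds the integral by $C/(1+|i-j|)$. Since $\log n\asymp\log T$, a small enough $c_0$ gives
$$|\Gamma_{ij}|\le\frac{\log n}{2(1+|i-j|)}.$$
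The likelihood ratio of the uniform mixture of the shifted laws to the unshifted law has second moment $n^{-2}\sum_{i,j}e^{\Gamma_{ij}}$. Separating the pairs with $|i-j|\le\log^2n$ bounds this by
$$\frac{2\log^2n+1}{\sqrt n}+\exp\Big(\frac1{2\log n}\Big)\longrightarrow1.$$
The total variation distance between scenario 0 and the mixture of the other scenarios therefore tends to zero. Their ATEs differ by at least $\vartheta k/(2T_2)$. In one of these scenarios, any given estimator consequently errs by at least $\vartheta k/(4T_2)\ge c_0\rho_T/4$ with probability at least $1/2-o(1)$. \hfill$\square$

\end{document}
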